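# On implicit differentiation in parametric equilibria without rank conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the constant rank constraint qualification, derivatives of the solution map to a parameterized generalized equation can be computed from an arbitrary Lagrange multiplier. Without it, all multipliers may give a wrong answer at a given point. We show that such points are negligible along every curve. For $C^2$ constraints with values in a definable (e.g., semialgebraic) closed convex set, the velocity of a curve of equilibria solves the linearized KKT system of every multiplier, at all but countably many points of differentiability. No constraint qualification is imposed. Our main tool is a Morse–Sard theorem for implicit differentiation: a $C^p$ equation with $p$ auxiliary unknowns may be formally differentiated along any curve, at almost every point of differentiability and at all of its solutions simultaneously. This yields almost-everywhere differentiation rules for non-unique equilibria and, under the Mangasarian–Fromovitz condition, for semi-infinite constraints. Both rules require an explicit order of smoothness, which is sharp except possibly in the lowest dimensions.

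**Keywords** Parameterized generalized equation · Non-unique multipliers · Regular coderivative · Morse–Sard theorem · Conservative Jacobian

**Mathematics Subject Classification** 49J53 · 90C31 · 90C34 · 58K05

## 1 Introduction

This paper is concerned with derivatives of solutions to the generalized equation (GE)

$$0\in F(x,y)+\widehat N_{\Gamma(x)}(y),\qquad \Gamma(x):=\{y\mid q(x,y)\in C\}. \tag{1}$$

Here $x\in\mathbb R^n$ is a parameter and $y\in\mathbb R^m$ is the unknown. The mapping $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is $C^1$, $q:\mathbb R^n\times\mathbb R^m\to\mathbb R^s$ is $C^2$, and $C\subseteq\mathbb R^s$ is nonempty, closed and convex. Inequality, second-order cone and semidefinite constraints all have this form. We write $S(x)$ for the set of solutions to (1), and introduce the Lagrangian and the multiplier set

$$\mathcal L(x,y,\lambda):=F(x,y)+(\nabla_yq(x,y))^T\lambda,\qquad \Lambda(x,y):=\{\lambda\in N_C(q(x,y))\mid \mathcal L(x,y,\lambda)=0\}. \tag{2}$$

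In computations, $S$ is commonly differentiated by linearizing the Karush–Kuhn–Tucker (KKT) conditions at whatever multiplier a solver returns, cf., e.g., [1]. If $\Lambda(x,y)$ is not a singleton, the resulting linear system may be singular and may depend on this choice. Henrion, Outrata and Surowiec [15], building on Ralph and Dempe [20], treated inequality constraints independent of $x$ under the Mangasarian–Fromovitz and constant rank constraint qualifications (MFCQ and CRCQ). Their formulas for the regular coderivative of $S$ hold with an *arbitrary* multiplier. We ask how much of this principle remains valid without any rank condition.

At a prescribed point it breaks down. The available derivative formulas then select a multiplier for each direction through an auxiliary optimization problem [11,22], and the optimality conditions in [13] replace CRCQ by a 2-nondegeneracy assumption. In Example 4.1 below, $S$ is a polynomial mapping, and yet no multiplier yields its Jacobian at the origin.

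We show that the principle nevertheless holds along every curve, outside a negligible set. In (a)–(c) the set $C$ is assumed to be definable, for instance semialgebraic.

(a) At all but countably many points of differentiability, the velocity of a curve of equilibria solves the linearized KKT system of every multiplier (Theorem 4.1). If $S$ has a single-valued Lipschitz localization, then at almost every $x$ each multiplier satisfying a strong second-order condition gives its regular coderivative (Corollary 4.1).

(b) If $F$ and $q$ are also definable, the adjoint system with arbitrary multipliers satisfies a semismoothness estimate around *every* point (Theorem 4.2). For $C^\infty$ data this is false (Example 4.2).

(c) The equilibrium itself may be non-unique. If $F$, $q$, $\nabla_yq$ and an upper-level objective are $C^m$, then every solution of the adjoint system gives the correct derivative of the objective value along a curve, at almost every point where the curve and this value are differentiable (Theorem 5.1). For $m\ge2$, class $C^{m-1}$ is insufficient.

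(d) For inequalities indexed by a compact $r$-dimensional manifold, the rule in (a) holds almost everywhere under MFCQ if $q$ and $\nabla_yq$ are $C^k$ with $k=\max\{(m-1)r,\,r+1\}$ (Theorem 5.2). This order is sharp whenever $m\ge3$ and $k\ge3$.

All four statements rest on Theorem 3.1, a general result on implicit differentiation. Along a sufficiently smooth curve, that theorem reduces to the classical Morse–Sard theorem. Curves of equilibria, however, are often only Lipschitz, and inserting them into an equation destroys the smoothness that the classical theorem needs. Our proof adapts the decomposition method of Morse [18] so that the curve is differentiated only once.

The closest earlier results belong to the theory of conservative derivatives of Bolte and Pauwels [5]. The implicit function theorem in [4] assumes invertibility, which for a KKT system entails locally unique multipliers. In [6], a conservative Jacobian of the resolvent is taken as given. Pauwels [19] and Bolte, Pauwels and Traoré [7] obtain chain rules for optimal *values* without uniqueness assumptions, provided all data are definable. We borrow from [5,7,19] the use of stratifications, and from [8] the link between chain rules and semismoothness. Sard theorems for Lipschitz selections of smooth families can be found in [2]. Unlike the genericity results of [23], ours involve no perturbation of the constraints, so the multipliers may be non-unique for every parameter value.

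Section 2 introduces the linearized and adjoint systems. The general theorem is proved in Sect. 3. Section 4 contains (a) and (b), and Sect. 5 contains (c) and (d).

We write $\operatorname{Gr}$ for the graph, $\Pi_C$ for the projection onto $C$ and $\partial\Pi_C$ for its Clarke Jacobian. The symbol $\mathcal H^\alpha$ denotes the unnormalized $\alpha$-dimensional Hausdorff outer measure. A *curve* is any mapping from an open interval into a Euclidean space, and a dot denotes its derivative where this exists. Arguments of derivatives are omitted when they are clear.

## 2 Definitions and preliminaries

The regular normal cone $\widehat N_A(a)$ is the polar of the contingent cone to $A$ at $a$.

**Definition 2.1** The *regular coderivative* of $S$ at $(x,y)\in\operatorname{Gr}S$ is given by

$$\widehat D^*S(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in\widehat N_{\operatorname{Gr}S}(x,y)\}.$$

For a single-valued mapping $\sigma$ differentiable at $x$, one has $\widehat D^*\sigma(x)(y^*)=\{\nabla\sigma(x)^Ty^*\}$.

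**Definition 2.2** ([5]) Let $\sigma$ be locally Lipschitz on an open set $\mathcal U$. A *conservative Jacobian* of $\sigma$ is a locally bounded matrix-valued multifunction $\mathcal J$ on $\mathcal U$, with nonempty values and closed graph, such that for every absolutely continuous curve $x(\cdot)$ in $\mathcal U$ and almost every $t$,

$$\tfrac{d}{dt}\sigma(x(t))=J\dot x(t)\quad\text{for all }J\in\mathcal J(x(t)).$$

The word *definable* refers to a fixed o-minimal structure on the real field, cf. [9]. The semialgebraic sets form such a structure. A larger one also contains the exponential function and the restrictions of real analytic functions to compact boxes. Any set described by a first-order formula with definable ingredients is definable. We use the following known facts.

**Theorem 2.1**

(i) *For each $k\ge1$, a definable set $D\subseteq\mathbb R^l\times\mathbb R^{l'}$ is a finite union of $C^k$ submanifolds, each of which is mapped submersively onto a $C^k$ submanifold of $\mathbb R^l$ by the canonical projection.*

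(ii) *If $X$ is definable and $\bar z\in(\operatorname{cl}X)\setminus X$, then there is a $C^1$ curve $z:(0,\delta)\to X$ with $\|z(t)-\bar z\|=t$ and $\dot z(t)-(z(t)-\bar z)/t\to0$ as $t\downarrow0$.*

(iii) *If $C$ is definable, then for every $\bar c\in\mathbb R^s$,*

$$\sup_{P\in\partial\Pi_C(c)}\|\Pi_C(c)-\Pi_C(\bar c)-P(c-\bar c)\|=o(\|c-\bar c\|)\quad\text{as }c\to\bar c .$$

Statement (i) is the $C^k$ cell decomposition. Statement (ii) follows from definable choice, the monotonicity theorem and l'Hôpital's rule. For both see [9]. Statement (iii) is a case of the semismoothness theorem in [3].

If $\Lambda(x,y)\neq\emptyset$, then $y\in S(x)$, and the converse holds under Robinson's constraint qualification [21, Theorem 6.14]. Our statements concern those multipliers which exist, so we need not impose this qualification.

Call $(\lambda,P)$ *admissible* at $z=(x,y)$ if $\lambda\in\Lambda(z)$ and $P\in\partial\Pi_C(q(z)+\lambda)$. Since $\Pi_C$ is the nonexpansive gradient of a convex function, $P$ is symmetric with eigenvalues in $[0,1]$. Hence any two elements $(a,\mu)$, $(a',\mu')$ of the subspace

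$$G_P:=\{(a,\mu)\mid a=P(a+\mu)\}=\{(P\zeta,(I-P)\zeta)\mid\zeta\in\mathbb R^s\}$$

satisfy

$$\langle a,\mu\rangle\ge0,\qquad \langle a,\mu'\rangle=\langle a',\mu\rangle. \tag{3}$$

The KKT conditions can be written as $\mathcal L=0$, $q=\Pi_C(q+\lambda)$. We say that $(d,v)$ solves the *linearized system* for $(\lambda,P)$ if, for some $\mu$,

$$\nabla_x\mathcal L\,d+\nabla_y\mathcal L\,v+(\nabla_yq)^T\mu=0,\qquad(\nabla_xq\,d+\nabla_yq\,v,\ \mu)\in G_P. \tag{4}$$

Likewise, $(x^*,y^*)$ solves the *adjoint system* if, for some $b$ and $\xi$,

$$x^*=(\nabla_x\mathcal L)^Tb+(\nabla_xq)^T\xi,\qquad 0=y^*+(\nabla_y\mathcal L)^Tb+(\nabla_yq)^T\xi,\qquad(\nabla_yq\,b,\ \xi)\in G_P. \tag{5}$$

Let $\mathcal A(z)$ be the set of all pairs $(x^*,y^*)$ which solve (5) for some admissible $(\lambda,P)$.

Some statements use the following strong second-order condition, with a constant $\gamma>0$:

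$$\langle v,\nabla_y\mathcal L\,v\rangle+\langle\nabla_yq\,v,\mu\rangle\ge\gamma\|v\|^2\quad\text{whenever }(\nabla_yq\,v,\mu)\in G_P. \tag{6}$$

By (3), it holds if $\nabla_y\mathcal L$ is positive definite. For $C=\mathbb R^s_-$, the matrix $P$ is diagonal with $P_{ii}=0$ whenever $\lambda_i>0$. Condition (6) then follows from the Strong Second-Order Sufficient Condition used in [15].

**Lemma 2.1** *Let $(\lambda,P)$ be admissible at $z$.*

(i) *If $(d,v)$ solves (4) and $(x^*,y^*)$ solves (5), then $\langle x^*,d\rangle=\langle y^*,v\rangle$.*

(ii) *Under (6), for every $y^*$ there is an $x^*$ such that $(x^*,y^*)$ solves (5).*

(iii) *If (6) holds and $q$ does not depend on $x$, then there is a matrix $J=J(z,\lambda,P)$ with $\|J\|\le\|\nabla_xF\|/\gamma$ such that (4) is equivalent to $v=Jd$, and (5) to $x^*=J^Ty^*$.*

*Proof* (i) Put $a=\nabla_xq\,d+\nabla_yq\,v$. By (3),

$$\langle x^*,d\rangle-\langle y^*,v\rangle=\langle b,\nabla_x\mathcal L\,d+\nabla_y\mathcal L\,v\rangle+\langle\xi,a\rangle=-\langle\nabla_yq\,b,\mu\rangle+\langle\xi,a\rangle=0 .$$

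(ii) Let $v$ be orthogonal to the subspace

$$\{(\nabla_y\mathcal L)^Tb+(\nabla_yq)^T\xi\mid P\xi-(I-P)\nabla_yq\,b=0\}.$$

Then there is $\zeta$ with $\nabla_y\mathcal L\,v=-(\nabla_yq)^T(I-P)\zeta$ and $\nabla_yq\,v=P\zeta$. For $\mu=(I-P)\zeta$ the left-hand side of (6) vanishes, so $v=0$. The subspace is therefore all of $\mathbb R^m$.

(iii) Condition (6) is unchanged when $\nabla_y\mathcal L$ is transposed. Thus the argument for (ii) shows that (4) is solvable for every $d$. Each solution satisfies $\gamma\|v\|^2\le-\langle v,\nabla_xF\,d\rangle$, which gives the uniqueness of $v$ and the bound. The last assertion follows from (i) and (ii). □

## 3 Implicit differentiation without rank conditions

Consider an equation $\Phi(z,w)=0$ on an open set $U\subseteq\mathbb R^N\times\mathbb R^M$, where $M=0$ is allowed. The variable $z$ moves along a given curve. The auxiliary unknown $w$ need not be unique or depend continuously on $t$. Formal differentiation suggests that

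$$\nabla_z\Phi(z(t),w)\,\dot z(t)\in\operatorname{Im}\nabla_w\Phi(z(t),w). \tag{7}$$

We estimate the set of $t$ at which (7) fails for some solution $w$.

The first step is a version with parameters of the decomposition in [18]. By a *chart of dimension $e$* we mean a $C^1$ mapping $\psi$ from an open subset of $\mathbb R^N\times\mathbb R^e$ into $\mathbb R^M$ such that $(z,\psi(z,u))\in U$ throughout its domain.

**Lemma 3.1** *Let $G:U\to\mathbb R^l$ be $C^k$ with $k\ge0$. There is a countable family of charts with the following property. For every zero $(z,w)$ of $G$, the family contains a chart $\psi$ of dimension $e\le M$ such that, for some $u$,*

$$w=\psi(z,u),\qquad G(z,\psi(z,u'))=o(\|u'-u\|^k)\quad\text{as }u'\to u, \tag{8}$$

*and such that $e\le\dim\ker\nabla_wG(z,w)$ if $k\ge1$.*

*Proof* We use induction on $k+M$. If $k=0$ or $M=0$, the chart $\psi(z,u)=u$ suffices. Let $k,M\ge1$.

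Consider first the zeros at which $\nabla_wG=0$. Apply the induction hypothesis to the $C^{k-1}$ mapping $\nabla_wG$. For each such zero it provides a chart with $w=\psi(z,u)$ and

$$\nabla_wG(z,\psi(z,u'))=o(\|u'-u\|^{k-1}).$$

Writing $u_\alpha=u+\alpha(u'-u)$, we obtain

$$G(z,\psi(z,u'))=\int_0^1\nabla_wG(z,\psi(z,u_\alpha))\,\nabla_u\psi(z,u_\alpha)(u'-u)\,d\alpha=o(\|u'-u\|^k).$$

Moreover, $e\le M=\dim\ker\nabla_wG(z,w)$.

At any other zero we have $\partial G_i/\partial w_M\ne0$ for some $i$, after reordering the coordinates. By the implicit function theorem, all zeros of $G$ in some neighborhood have the form $(z,\chi(z,w'))$, where $w'\in\mathbb R^{M-1}$ and $\chi(z,w')=(w',\chi_M(z,w'))$ is $C^k$. Countably many such neighborhoods cover these zeros.

For each of them, apply the induction hypothesis to $G'(z,w'):=G(z,\chi(z,w'))$, and replace each resulting chart $\psi'$ by $\psi(z,u):=\chi(z,\psi'(z,u))$. This gives (8). The dimension bound is preserved because $\nabla_{w'}\chi$ maps $\ker\nabla_{w'}G'$ injectively into $\ker\nabla_wG$. □

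**Theorem 3.1** *Let $\Phi:U\to\mathbb R^l$ be $C^k$ with $k\ge1$, and let $z(\cdot)$ be a curve in $\mathbb R^N$. For an integer $p\ge0$, let $E_p$ be the set of those $t$ at which $\dot z(t)$ exists and (7) fails for some $w$ with*

$$\Phi(z(t),w)=0,\qquad\dim\ker\nabla_w\Phi(z(t),w)\le p .$$

*Then $E_0$ is countable, and $\mathcal H^{p/k}(E_p)=0$ for $p\ge1$.*

*In particular, if $k\ge M$, then at almost every point of differentiability of the curve, (7) holds for all solutions $w$ of $\Phi(z(t),w)=0$.*

*Proof* Apply Lemma 3.1 to $\Phi$. For a chart $\psi$ of dimension $e\le p$ from the resulting family, define the $C^1$ mapping $H(z,u):=\Phi(z,\psi(z,u))$. Let $X$ be the set of pairs $(t,u)$ such that $\dot z(t)$ exists and

$$H(z(t),u)=0,\qquad\nabla_zH(z(t),u)\dot z(t)\ne0,\qquad H(z(t),u')=o(\|u'-u\|^k)\ \text{ as }u'\to u. \tag{9}$$

We have $\nabla_zH\,\dot z=\nabla_z\Phi\,\dot z+\nabla_w\Phi\,\nabla_z\psi\,\dot z$, and this vector is nonzero whenever (7) fails. Hence $E_p$ is covered by the projections of countably many such sets $X$ onto the $t$-axis. It suffices to estimate one of these projections.

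Fix $(t,u)\in X$. Since $H$ is $C^1$ and the curve is differentiable at $t$,

$$H(z(t'),u')-H(z(t),u')=(t'-t)\big(\nabla_zH(z(t),u)\dot z(t)+o(1)\big)\quad\text{as }(t',u')\to(t,u).$$

If $(t',u')\in X$, then the first term on the left vanishes. Consequently, there is an integer $j=j(t,u)\ge1$ such that

$$|t'-t|\le j\,\|H(z(t),u')\|\quad\text{for all }(t',u')\in X\text{ with }|t'-t|\le1/j,\ \|u'-u\|\le1/j. \tag{10}$$

Split $X$ into countably many pieces, on each of which $j$ is constant, $t$ stays in an interval of length $1/j$, and $u$ stays in a unit cube. By (9) and (10), two points of one piece with the same $u$ coincide. If $e=0$, each piece therefore has at most one point. This settles the charts of dimension zero, and with them the case $p=0$.

Let $1\le e\le p$. Then each piece has the form $\{(\theta(u),u)\mid u\in Y\}$, where $Y$ lies in a unit cube and, for every $u\in Y$,

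$$|\theta(u')-\theta(u)|=o(\|u'-u\|^k)\quad\text{as }u'\to u,\ u'\in Y .$$

Given $\varepsilon>0$ and $\nu\in\mathbb N$, put

$$Y_\nu:=\{u\in Y\mid|\theta(u')-\theta(u)|\le\varepsilon\|u'-u\|^k\text{ for all }u'\in Y\text{ with }\|u'-u\|\le1/\nu\}.$$

These sets increase to $Y$. Divide the cube into $i^e$ equal subcubes, where $\sqrt e/i\le1/\nu$. The part of $Y_\nu$ in one subcube has an image of diameter at most $\varepsilon(\sqrt e/i)^k$. Therefore

$$\mathcal H^{p/k}(\theta(Y_\nu))\le\liminf_{i\to\infty}\ i^e\,\varepsilon^{p/k}(\sqrt e/i)^p\le\varepsilon^{p/k}e^{p/2}.$$

Hausdorff outer measure is regular, and so it is continuous along increasing sequences of arbitrary sets. The same bound thus holds for $\theta(Y)$. Letting $\varepsilon\downarrow0$ completes the proof. □

The smoothness requirement cannot be lowered. We recall a classical construction [14,24] in the form needed later.

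*Example 3.1* Let $p\ge2$ and choose $\rho$ with $2^{-p/(p-1)}<\rho<1/2$. Let $Z$ be the Cantor set of all numbers $(1-\rho)\sum_{\nu\ge1}\epsilon_\nu\rho^{\nu-1}$ with $\epsilon_\nu\in\{0,1\}$, and let $g$ map such a number to $\sum_{\nu\ge1}\epsilon_\nu2^{-p\nu}$. Interpolate in each gap by a rescaled copy of one increasing $C^\infty$ function which is flat at both endpoints.

On a gap of generation $\nu$, the derivative of order $j$ is $O((2^p\rho^j)^{-\nu})$, which tends to zero for $1\le j\le p-1$. One obtains a $C^{p-1}$ function whose derivatives of these orders vanish on $Z$. Extend it to an even $2$-periodic function and put

$$\Psi_p(w):=\sum_{i=1}^p2^{i-1}g(w_i),\qquad w\in\mathbb R^p. \tag{11}$$

Then $\nabla\Psi_p=0$ on $Z^p$, and expansion in base $2^p$ shows that $\Psi_p(Z^p)=[0,1]$. For the $C^{p-1}$ function $\Phi(z,w)=z-\Psi_p(w)$ and the curve $z(t)=t$, we conclude that $E_p\supseteq[0,1]$.

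Auxiliary unknowns which enter in a definable way require no additional smoothness, however many there are.

**Theorem 3.2** *Let $\Phi:U\to\mathbb R^l$ be $C^k$ with $k\ge\max\{M,1\}$, let $D\subseteq\mathbb R^l\times\mathbb R^{l'}$ be definable, and let $z(\cdot)$ be a curve. There is a Lebesgue null set $E$, countable if $M=0$, with the following property.*

*Suppose that $t\notin E$, $\dot z(t)$ exists and $(\Phi(z(t),w),\eta)\in D$. Then there are $\omega\in\mathbb R^M$ and a $C^1$ curve $(a(\cdot),\tilde\eta(\cdot))$ in $D$, defined around $0$, such that*

$$a(0)=\Phi(z(t),w),\qquad\tilde\eta(0)=\eta,\qquad\dot a(0)=\nabla_z\Phi\,\dot z(t)+\nabla_w\Phi\,\omega .$$

*Proof* By Theorem 2.1(i), $D$ is a finite union of $C^k$ manifolds $D_i$ which project submersively onto $C^k$ manifolds $B_i\subseteq\mathbb R^l$. Cover each $B_i$ by countably many open sets $O$ in which it is the zero set of a $C^k$ submersion $\beta$. Apply Theorem 3.1 to each mapping $\beta\circ\Phi$ on $\Phi^{-1}(O)$, and let $E$ be the union of the exceptional sets.

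Let $t\notin E$ be a point of differentiability and $(\Phi(z(t),w),\eta)\in D_i$. Relation (7) for $\beta\circ\Phi$ provides $\omega$ such that $\nabla_z\Phi\,\dot z(t)+\nabla_w\Phi\,\omega$ is tangent to $B_i$. Since the projection is a submersion, this vector lifts to a tangent vector to $D_i$ at the given point. The lifted vector is the velocity of a $C^1$ curve in $D_i$. □

## 4 When the multipliers are not unique

We return to (1) and assume from now on that $C$ is definable. Definability of $F$ and $q$ is required only where stated.

**Theorem 4.1** *Let $z(\cdot)=(x(\cdot),y(\cdot))$ be a curve in $\operatorname{Gr}S$. For all but countably many $t$ at which $\dot z(t)$ exists, this vector solves the linearized system (4) for every pair $(\lambda,P)$ admissible at $z(t)$. At all these $t$,*

$$\langle y^*,\dot y(t)\rangle=\langle x^*,\dot x(t)\rangle\quad\text{for all }(x^*,y^*)\in\mathcal A(z(t)). \tag{12}$$

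*Proof* Admissibility depends on $z$ only through the $C^1$ mapping $\Phi(z):=(F(z),q(z),\nabla_yq(z))$. Indeed, $(\lambda,P)$ is admissible at $z$ exactly when $(\Phi(z),\lambda,P)$ belongs to the definable set

$$D_0:=\{(\phi,c,A,\lambda,P)\mid \phi+A^T\lambda=0,\ \ c=\Pi_C(c+\lambda),\ \ P\in\partial\Pi_C(c+\lambda)\}. \tag{13}$$

Apply Theorem 3.2 with $M=0$, $k=1$ and $\eta=(\lambda,P)$. Let $t$ be a non-exceptional point of differentiability and let $(\lambda,P)$ be admissible at $z(t)$. We obtain a $C^1$ curve $\alpha\mapsto(\phi_\alpha,c_\alpha,A_\alpha,\lambda_\alpha,P_\alpha)$ in $D_0$ which passes through $(\Phi(z(t)),\lambda,P)$ at $\alpha=0$. Its first three components have velocity $\nabla\Phi(z(t))\dot z(t)$ there. Denote the velocity of $\lambda_\alpha$ at $0$ by $\mu$.

Differentiating $\phi_\alpha+A_\alpha^T\lambda_\alpha=0$ at $\alpha=0$ gives the first relation in (4). By Theorem 2.1(iii),

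$$c_\alpha-c_0=P_\alpha(c_\alpha+\lambda_\alpha-c_0-\lambda_0)+o(|\alpha|).$$

Divide by $\alpha$ and use $P_\alpha\to P$. This gives $\nabla q\,\dot z(t)=P(\nabla q\,\dot z(t)+\mu)$, which is the second relation in (4). Equation (12) follows from Lemma 2.1(i). □

*Remark 4.1* Let $C=\mathbb R^s_-$ and let $q$ be independent of $x$. The curve in the proof satisfies $c_\alpha\le0\le\lambda_\alpha$. Hence $\langle\nabla q_i,\dot y\rangle=0$ for every active $i$, and $\mu_i=0$ whenever $\lambda_i=0$. It follows that

$$0\in\nabla_xF\,\dot x+\nabla_y\mathcal L(x,y,\lambda)\dot y+N_{K}(\dot y),$$

where $K$ is the linearized critical cone. This is the GE (10) of [15], obtained there at every point under MFCQ, CRCQ and a second-order condition.

**Corollary 4.1** *Let $\sigma$ be a continuous selection of $S$ on an open set $\mathcal U$. For almost every $x$ at which $\sigma$ is differentiable, and for every pair $(\lambda,P)$ which is admissible at $(x,\sigma(x))$ and satisfies (6), one has*

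$$\widehat D^*\sigma(x)(y^*)=\left\{(\nabla_x\mathcal L)^Tb+(\nabla_xq)^T\xi\ \middle|\ 0=y^*+(\nabla_y\mathcal L)^Tb+(\nabla_yq)^T\xi,\ (\nabla_yq\,b,\xi)\in G_P\right\} \tag{14}$$

*for all $y^*$. If $\sigma$ is locally Lipschitz, this applies to almost every $x\in\mathcal U$.*

*Proof* Let $B_i$ be the set of points of differentiability at which $(e_i,\nabla\sigma(x)e_i)$ fails to solve (4) for some admissible pair, where $e_i$ is the $i$th unit vector. Solvability of (4) is a condition on ranks of matrices. Thus $B_i$ is a projection of a Borel set and is Lebesgue measurable.

By Theorem 4.1, $B_i$ meets each line parallel to $e_i$ in a countable set, so it is null by Fubini's theorem. Outside $B_1\cup\dots\cup B_n$, the pair $(d,\nabla\sigma(x)d)$ solves (4) for all $d$ by linearity. By Lemma 2.1(i), the right-hand side of (14) is contained in $\{\nabla\sigma(x)^Ty^*\}$, and by Lemma 2.1(ii) it is nonempty. The last assertion follows from Rademacher's theorem. □

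In the Lipschitz case, a method which evaluates (14) at random points with absolutely continuous distributions therefore receives exact derivatives almost surely, regardless of how the multipliers satisfying (6) are chosen. Exceptional points do occur, and they cannot always be removed by a suitable choice of multiplier.

*Example 4.1* Let $x\in\mathbb R^2$, $y=(u_1,u_2,\eta)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ and $F(x,y)=(-2x,-x/2,1)$. Define $\Gamma$ by the four convex inequalities

$$\|u_1\|^2+\|u_2\|^2+\langle u_2,A_iu_1\rangle\le\eta,\qquad A_{1,2}=\pm\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad A_{3,4}=\pm\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

MFCQ and the Strong Second-Order Sufficient Condition hold. After elimination of $\eta$, (1) becomes a strongly convex minimization problem, so $S$ is single-valued. With $A_\lambda=\sum_i\lambda_iA_i$, the equation $\mathcal L=0$ reads

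$$2u_1+A_\lambda u_2=2x,\qquad2u_2+A_\lambda u_1=x/2,\qquad\textstyle\sum_i\lambda_i=1 .$$

The convex hull of the $A_i$ contains one half of every reflection matrix. Taking the reflection which fixes $x$, we find $S(x)=\{(x,0,\|x\|^2)\}$. The multipliers are non-unique for every $x$.

At $x=0$, the derivative in direction $d$ is $v=(d,0,0)$. It can satisfy (4) only if $A_\lambda d=d/2$. Since $A_\lambda$ has trace zero, no multiplier achieves this for all $d$.

For definable data, Theorem 4.1 gives an estimate around every point, including the exceptional ones. It is the semismooth\* inequality of [12], with the adjoint system in place of the coderivative.

**Theorem 4.2** *Suppose that the restrictions of $F$ and $q$ to compact boxes are definable. Then for every $\bar z=(\bar x,\bar y)$ and $\varepsilon>0$ there is $\delta>0$ such that*

$$|\langle x^*,x-\bar x\rangle-\langle y^*,y-\bar y\rangle|\le\varepsilon\,\|(x^*,y^*)\|\,\|z-\bar z\| \tag{15}$$

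*whenever $z=(x,y)$ satisfies $\|z-\bar z\|\le\delta$ and $(x^*,y^*)\in\mathcal A(z)$.*

*Proof* Let $X$ be the set of $z$ with $\|z-\bar z\|<1$ at which (15) fails for some element of $\mathcal A(z)$. It is a definable subset of $\operatorname{Gr}S$ and does not contain $\bar z$.

Suppose that $\bar z\in\operatorname{cl}X$, and take the curve from Theorem 2.1(ii). For all but countably many $t$, (12) shows that $(x^*,-y^*)$ is orthogonal to $\dot z(t)$ for every violating pair. At these $t$ we get

$$\varepsilon<\|(z(t)-\bar z)/t-\dot z(t)\|.$$

The right-hand side tends to zero as $t\downarrow0$, a contradiction. □

**Corollary 4.2** *In the setting of Theorem 4.2, let $q$ be independent of $x$, and let $\sigma$ be a locally Lipschitz selection of $S$ on an open set $\mathcal U$. Suppose that $\Lambda(x,\sigma(x))\ne\emptyset$ on $\mathcal U$, and that (6) holds with one constant $\gamma$ for all admissible pairs at these points. Let $\operatorname{Gr}\mathcal J$ be the closure, over $\mathcal U$, of the set of all pairs $(x,J((x,\sigma(x)),\lambda,P))$ with $(\lambda,P)$ admissible. Then $\mathcal J$ is a conservative Jacobian of $\sigma$, and for every $\bar x\in\mathcal U$,*

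$$\sup_{J\in\mathcal J(x)}\|\sigma(x)-\sigma(\bar x)-J(x-\bar x)\|=o(\|x-\bar x\|)\quad\text{as }x\to\bar x. \tag{16}$$

*Proof* By Lemma 2.1(iii), $\mathcal J$ is locally bounded and has nonempty values. For $J=J((x,\sigma(x)),\lambda,P)$, the estimate (16) follows from (15) applied to the pairs $(J^Ty^*,y^*)$ with $\|y^*\|=1$. It passes to the closure by continuity of $\sigma$.

Let $x(\cdot)$ be absolutely continuous and put $y(t)=\sigma(x(t))$. Suppose that both curves are differentiable at $t$ and that $\dot y(t)\ne J\dot x(t)$ for some $J\in\mathcal J(x(t))$. Then there is an integer $j$ such that, whenever $|t'-t|\le1/j$,

$$\|y(t')-y(t)-J(x(t')-x(t))\|\ge|t'-t|/j,\qquad\|x(t')-x(t)\|\le j|t'-t| .$$

If points $t$ with the same $j$ accumulated at a point $t'$ of the interval, this would contradict (16) at $\bar x=x(t')$. So there are only countably many such $t$. □

The corollary applies, for example, to the projection onto a spectrahedron with a Slater point. It also applies to the projection onto a set given by finitely many convex analytic inequalities with a Slater point. For inequality systems, Newton approximations of the projection of this kind are classically constructed under CRCQ, cf. [10]. Definability cannot be replaced here by smoothness.

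*Example 4.2* Let $Z\subset[0,1]$ be a Cantor set of positive measure. Choose a $C^\infty$ function $h$ with $|h''|\le1$ which vanishes on $Z$ and has a simple zero in each bounded gap of $Z$. Put

$$\Gamma=\{y\in\mathbb R^2\mid y_1^2/2\pm h(y_1)-y_2\le0\},\qquad F(x,y)=y-x .$$

Both constraints are convex, there is a Slater point, and $S=\Pi_\Gamma$.

Consider the curve $x(t)=(2t,\ t^2/2-1)$. If $h(t)=0$, then $S(x(t))=(t,t^2/2)$ with multiplier $(1/2,1/2)$. At a simple zero the two constraint gradients are linearly independent. Then $S$ is constant near $x(t)$, and the matrix of Lemma 2.1(iii) is $J=0$. Simple zeros accumulate at every $t\in Z$, so the conclusion of Theorem 4.2 fails at the corresponding points of $\operatorname{Gr}S$.

In fact, $S$ has no conservative Jacobian at all. By closedness and local boundedness, such a multifunction would contain, at $x(t)$ for each $t\in Z$, a matrix $J$ with $J\dot x(t)=0$. But the first component of $\frac{d}{dt}S(x(t))$ equals $1$ for almost every $t\in Z$.

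Thus the Clarke Jacobian of $S$ violates the chain rule on a set of positive measure. The formula with an arbitrary multiplier satisfies it almost everywhere, by Theorem 4.1.

## 5 When the equilibria or the active indices are not unique

So far the equilibrium was assumed to move differentiably. If $S$ is multivalued, one often knows this only for the value of an upper-level objective $f$, such as the optimistic value $\min_{y\in S(x)}f(x,y)$ or its pessimistic counterpart. We then treat $y$ as an auxiliary unknown.

**Theorem 5.1** *Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $F$, $q$ and $\nabla_yq$ be $C^m$, and let $(x(\cdot),\varphi(\cdot))$ be a curve in $\mathbb R^n\times\mathbb R$. For almost every $t$ at which this curve is differentiable,*

$$\dot\varphi(t)=\langle\nabla_xf(x(t),y)+x^*,\ \dot x(t)\rangle \tag{17}$$

*for every $y\in S(x(t))$ with $f(x(t),y)=\varphi(t)$ and every $x^*$ with $(x^*,\nabla_yf(x(t),y))\in\mathcal A(x(t),y)$.*

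*Proof* Apply Theorem 3.2 with $z=(x,\varphi)$, $w=y$, $k=M=m$ and

$$\Phi=(f-\varphi,\ F,\ q,\ \nabla_yq),\qquad D=\{0\}\times D_0,$$

where $D_0$ is given by (13). Let $t$ be a non-exceptional point of differentiability, let $y$ be as stated, and let $(\lambda,P)$ be an admissible pair which produces $x^*$. We obtain a vector $\omega\in\mathbb R^m$ and a curve in $D$.

The first component of this curve vanishes, so $\dot\varphi=\langle\nabla_xf,\dot x\rangle+\langle\nabla_yf,\omega\rangle$. As in the proof of Theorem 4.1, the remaining components show that $(\dot x,\omega)$ solves (4). Lemma 2.1(i) gives $\langle\nabla_yf,\omega\rangle=\langle x^*,\dot x\rangle$. □

Suppose in particular that $V$ is a locally Lipschitz function. Collect the vectors $\nabla_xf+x^*$ which arise from (5) with $y^*=\nabla_yf$, $f(x,y)=V(x)$ and $\|(y,\lambda,b,\xi)\|\le R$ for a fixed $R$. They define a locally bounded multifunction of $x$ with closed graph. By (17), it is a conservative gradient of $V$ on any open set on which its values are nonempty.

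*Example 5.1* Let $m\ge2$, $n=1$ and $\Gamma=\mathbb R^m$. With $\Psi_m$ from (11), put $f(x,y)=\Psi_m(y)$ and $F(x,y)=(\Psi_m(y)-x)e_1$. These data are $C^{m-1}$, and $f=x$ on $\operatorname{Gr}S$.

For each $x\in(0,1)$, the set $S(x)$ contains a critical point of $\Psi_m$. There the adjoint system has the solution $b=0$, $\xi=0$, $x^*=0$. Thus (17) fails for every $t\in(0,1)$ along $x(t)=\varphi(t)=t$.

The same method gives an envelope theorem. It complements the saddle-point result of [17] and the result for definable data in [7], since the program may be nonconvex and only $C$ has to be definable.

**Proposition 5.1** *Let $f$ and $q$ be $C^m$, and let $V(x):=\inf_{y\in\Gamma(x)}f(x,y)$ be finite along a curve $x(\cdot)$. For almost every $t$ at which $x(\cdot)$ and $V(x(\cdot))$ are differentiable,*

$$\tfrac d{dt}V(x(t))=\langle\nabla_xf+(\nabla_xq)^T\lambda,\ \dot x(t)\rangle$$

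*for every minimizer $y$ and every $\lambda\in N_C(q(x(t),y))$ with $\nabla_yf+(\nabla_yq)^T\lambda=0$.*

*Proof* Apply Theorem 3.2 with $z=(x,\varphi)$, $\varphi(t)=V(x(t))$, $w=y$, $\Phi=(f-\varphi,q)$ and $D=\{0\}\times C$. We obtain $\omega$ such that $\dot\varphi=\langle\nabla_xf,\dot x\rangle+\langle\nabla_yf,\omega\rangle$ and such that $\nabla_xq\,\dot x+\nabla_yq\,\omega$ is the velocity of a curve in $C$ passing through $q(x(t),y)$. This velocity is orthogonal to $\lambda$. Adding its product with $\lambda$ to the expression for $\dot\varphi$ eliminates $\omega$. □

Finally, we replace the constraint set in (1) by

$$\Gamma(x)=\{y\mid q(x,y,\tau)\le0\ \text{ for all }\tau\in T\}, \tag{18}$$

where $q$ is real-valued and $T$ is a compact smooth manifold of dimension $r\ge1$ without boundary. Derivatives in $\tau$ are taken in local coordinates. An active index maximizes $q(z,\cdot)$, so at such an index $\nabla_\tau q=0$ and $\nabla^2_{\tau\tau}q$ is negative semidefinite.

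A *multiplier* at $z=(x,y)$ now consists of active indices $\tau_1,\dots,\tau_\ell$, $\ell\ge0$, and weights $\lambda_j>0$ such that

$$\mathcal L:=F(z)+\sum_{j=1}^\ell\lambda_j\nabla_yq(z,\tau_j)=0 .$$

MFCQ means that some vector $v$ satisfies $\langle\nabla_yq(z,\tau),v\rangle<0$ for all active $\tau$. Marking evaluation at $(z,\tau_j)$ by the subscript $j$, we say that $h=(d,v)$ solves the linearized system if there are $\theta_j\in\mathbb R^r$ and $\mu_j\in\mathbb R$ with

$$\langle\nabla_zq_j,h\rangle=0,\qquad\nabla^2_{\tau z}q_j\,h+\nabla^2_{\tau\tau}q_j\,\theta_j=0\qquad(j=1,\dots,\ell), \tag{19}$$

$$\nabla_z\mathcal L\,h+\sum_{j=1}^\ell\big(\lambda_j\nabla^2_{y\tau}q_j\,\theta_j+\mu_j\nabla_yq_j\big)=0. \tag{20}$$

If $\nabla_y\mathcal L$ is positive definite, then $d$ determines $v$. Indeed, for $d=0$, multiplying (20) by $v$ gives

$$\langle v,\nabla_y\mathcal L\,v\rangle=\sum_j\lambda_j\langle\theta_j,\nabla^2_{\tau\tau}q_j\,\theta_j\rangle\le0 .$$

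The classical justification of (19), (20) is local reduction [16]. It assumes finitely many active indices, nonsingular matrices $\nabla^2_{\tau\tau}q_j$ and linearly independent gradients. None of these is needed almost everywhere along a curve.

**Theorem 5.2** *Let $\Gamma$ be given by (18), let $F$ be $C^1$, and let $q$ and $\nabla_yq$ be $C^k$ with*

$$k=\max\{(m-1)r,\ r+1\}.$$

*Let $z(\cdot)$ be a curve in $\operatorname{Gr}S$ along which MFCQ holds. Then, for almost every $t$ at which it exists, $h=\dot z(t)$ solves (19), (20) for every multiplier at $z(t)$.*

*Proof* We apply Theorem 3.1 finitely many times, using a finite atlas of $T$, and discard the union of the exceptional sets. To avoid differentiating $F$ more than once, we use the extended curve $(z(t),\phi(t))$ with $\phi(t)=F(z(t))$. The relevant equations are

$$q(z,\tau_j)=0,\qquad\nabla_\tau q(z,\tau_j)=0\qquad(j=1,\dots,\ell), \tag{21}$$

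$$\phi+\sum_{j=1}^\ell\lambda_j\nabla_yq(z,\tau_j)=0, \tag{22}$$

with auxiliary unknowns $\tau_j$ and $\lambda_j$. Their formal derivatives are (19) and (20), respectively.

For a single index, (21) is a $C^{k-1}$ system with $r\le k-1$ auxiliary unknowns. Hence, for almost every point of differentiability $t$, system (19) with $h=\dot z(t)$ is solvable at every active index.

Consider now a multiplier with linearly independent gradients $\nabla_yq_j$, so that $\ell\le m$. There are three cases.

1. *$\ell=m$.* Choose the $\theta_j$ from (19). The gradients span $\mathbb R^m$, so (20) can be solved for the $\mu_j$.

2. *$\ell\le m-1$ and $\nabla^2_{\tau\tau}q_j\ne0$ for some $j$.* Consider an element $(\theta,\mu)$ of the kernel of the Jacobian of (21), (22) with respect to the auxiliary unknowns. Each $\theta_j$ lies in $\ker\nabla^2_{\tau\tau}q_j$, and $\theta$ determines $\mu$ by linear independence. The kernel therefore has dimension at most $\ell r-1\le k-1$. Since the system is $C^{k-1}$, Theorem 3.1 gives (19), (20) outside a null set of $t$.

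3. *$\ell\le m-1$ and $\nabla^2_{\tau\tau}q_j=0$ for all $j$.* Apply Theorem 3.1 to (22) alone. This equation is $C^k$, and the corresponding kernel has dimension at most $\ell r\le k$. Outside a null set of $t$ we obtain $(\theta,\mu)$ satisfying (20). System (19) is solvable and does not involve $\theta$ in this case, so it holds as well.

Finally, take an arbitrary multiplier. By MFCQ, the set

$$\Big\{\lambda'\in\mathbb R^\ell_+\ \Big|\ F+\sum_j\lambda'_j\nabla_yq_j=0\Big\}$$

is a polytope. So $\lambda=\sum_a\beta_a\lambda^a$ is a convex combination of its vertices. The gradients on the support of each vertex are linearly independent, and we have already found a solution $(\theta^a,\mu^a)$ for it. Extend this solution by zero outside the support and put

$$\theta_j=\lambda_j^{-1}\sum_a\beta_a\lambda^a_j\theta^a_j,\qquad\mu_j=\sum_a\beta_a\mu^a_j .$$

Each $\theta_j$ is a convex combination of solutions to (19). Equation (20) follows by summing the equations for the vertices with weights $\beta_a$. □

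*Example 5.2* Let $m\ge3$ and $k=(m-1)r\ge3$. Group the variables in (11) into blocks of length $r$, so that

$$\Psi_k(\tau_1,\dots,\tau_{m-1})=\psi_1(\tau_1)+\dots+\psi_{m-1}(\tau_{m-1}),$$

where each $\psi_j$ is a $C^{k-1}$ function on the torus $(\mathbb R/2\mathbb Z)^r$. Let $T$ be the disjoint union of $m-1$ such tori, and put $q(y,\tau)=y_j+\psi_j(\tau)y_m$ on the $j$th one. Let $F(x,y)=y-x$. Then $S$ is the projection onto a convex cone, and MFCQ holds everywhere.

Take $x(t)=(1,\dots,1,t)$ with $t\in(0,1)$. By Example 3.1, there are critical points $\tau_j$ of $\psi_j$ with $\sum_j\psi_j(\tau_j)=t$. With weights $\lambda_j=1$ they form a multiplier at $(x(t),0)$, so $S(x(t))=\{0\}$. For the velocity $h=(e_m,0)$, equation (20) becomes

$$-e_m+\sum_{j=1}^{m-1}\mu_j\big(e_j+\psi_j(\tau_j)e_m\big)=0,$$

which has no solution. With data of class $C^{k-1}$, the conclusion of Theorem 5.2 can thus fail at every point of a line segment.

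## 6 Conclusions

We have shown that differentiation with an arbitrary multiplier, justified in [15,20] under constant rank, is valid almost everywhere along curves without any rank condition. For a definable set $C$ and $C^2$ constraints, it fails at no more than countably many points of differentiability of a curve of equilibria. For non-unique equilibria, and for semi-infinite constraints under MFCQ, the corresponding rules hold outside a null set if the data are sufficiently smooth. The required orders of smoothness are sharp in the dimensions covered by Examples 5.1 and 5.2.

These results do not compute the coderivative at a prescribed degenerate point, and Example 4.1 shows that in general no single multiplier can. For definable data, however, arbitrary multipliers at nearby points satisfy the first-order estimate (15) around any such point.
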